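# Exact Barrier-Free Synchronization for All Constant Dependence Distances, with Matching Storage Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

On a multi-engine AI accelerator, a dependency is enforced by holding its consumer until a semaphore reaches a threshold. Sung et al. compute these thresholds at runtime and prove, by bisimulation, that an instruction may issue exactly when its dependency is satisfied. Their theorem requires the dependency to be carried at the innermost common loop. If the producer is nested below that loop, it also fixes the offset. All other dependencies fall back to barriers.

We remove this hypothesis. Our allocation uses the same semaphores and is exact for every constant, lexicographically nonnegative distance vector. Its storage depends on the distance $k$ along the carrying loop and on an integer $\rho$ that we call the *span*. For $\rho\le1$, a class that strictly contains theirs, $k+O(1)$ registers per dependency suffice for all trip counts. For $\rho\ge2$, it uses $kn^{\rho-1}+O(n^{\rho-2})$ storage cells when the inner trip counts are at most $n$.

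These bounds are tight when loop guards are opaque to the allocation. For conditional-free programs with one producer and one consumer on different engines, span 1 requires $k$ registers. Span $\rho\ge2$ requires $kn^{\rho-1}-O(n^{\rho-2})$ cells, even if cells hold unbounded integers. For these programs, finitely many registers therefore suffice for all trip counts if and only if $\rho\le1$. Our proofs are not mechanized.

## 1 Introduction

Accelerators such as AWS Trainium run several pipelined engines concurrently. The engines coordinate through shared counters, called semaphores, which instructions increment when they retire and test before they issue. Inside a loop with a dynamic trip count, the value to test for must be computed at runtime.

Sung, Shyamsunder, Zhang, Kroening, and Choi [1] define the earliest moment at which a consumer may issue, for an arbitrary distance vector. Their main theorem, checked in Lean, says that their per-loop allocation releases each consumer at exactly that moment. It assumes that every dependency is *allocatable*:

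1. The distance vector is zero except on the innermost common loop.
2. If the producer is nested below that loop, the offset is 0 for a forward dependency and 1 for a backward one.

This excludes double buffering around an inner loop, as well as two-dimensional wavefronts. The authors argue informally that the general case needs too many registers.

We give an exact allocation for all the excluded cases. The consumer's engine logs its recent loop-entry counts and follows the target iteration through these logs, one loop level at a time. We then prove lower bounds that locate the boundary between dependencies that fit in registers and those that do not.

Our contributions, all within the execution model of [1], are as follows.

- **An allocation without the allocatability hypothesis** (§5, Theorem 1). It is exact for all constant, lexicographically nonnegative distance vectors, even if trip counts differ across engines. Span at most 1 needs only registers. Larger spans need either a bound on inner trip counts or unbounded local memory.
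- **A matching bound on storage cells** (§8.2). It applies to every allocation that cannot inspect the guards, already on two-instruction programs. Span at most 1 is thus the weakest condition on a single dependency under which registers always suffice.
- **A bound for arbitrary synchronization primitives** (§8.3). On the same programs, with opaque guards and trip counts at most $n$, span $\rho\ge1$ takes $\Theta(n^{\rho-1}\log n)$ bits.
- **A proof that one semaphore per engine suffices when all engines take the same branches** (Theorem 2). This excludes one kind of backward same-iteration dependency. Per-engine allocation is left unverified in [1], and we show that it is impossible in general when branches differ (§8.4).

## 2 Motivating Example

Figure 1 shows three kernels that the theorem of [1] does not cover. In each, the producer and consumer run on different engines, and the comment names the iteration that the consumer needs.

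```
(a) loop A:            (b) loop A:                  (c) loop A:
      loop B:                loop B:                      loop B:
        Producer               Producer                     loop C:
      Consumer # a-2           Consumer # (a-1,b+1)           Producer
                                                            Consumer # (a-1,b)
```
**Figure 1.** Distance vectors $(2)$, $(1,-1)$, and $(1,0)$.

In (a), let B run 3, 1, 4, and 2 times. The four consumers need 0, 0, 3, and 4 producer retirements. A copy of B's entry count, delayed by two iterations of A, supplies these values.

In (b), let B run 3 times and then 4 times. The consumers of the second row need 2, 3, 3, and 3 retirements. The last two targets do not exist, so the count stops at the end of the first row. It is enough to remember where that row began and ended.

Kernel (c) has the simplest-looking distance, but each consumer needs an entry count of C from a different point of the previous row. We will show that no fixed number of registers can supply these counts.

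## 3 Background

We restate the model of [1, §7 and Appendix A].

### 3.1 Programs and Engines

All engines traverse one tree of blocks, loops, and conditionals. The program is the body of a root loop $L_0$ that runs once, and each arm of a conditional counts as a loop that runs zero or one times. A block gives each engine a list of datapath instructions, and each instruction occurs once in the program text. By adding empty blocks, we assume that a block begins every loop body and precedes every loop or conditional.

Guards read an engine-local control state. An *input* gives each engine its sequence of guard outcomes. The input is *agreeing* if these sequences are all the same.

The *specification* interleaves four kinds of steps, each on one engine:

- **Control:** evaluate a guard, begin or end an iteration, or leave a finished block.
- **Issue:** append the next instruction to the engine's in-flight list, provided its dependencies are satisfied.
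- **Commit:** apply the effect of any uncommitted in-flight instruction to the shared datapath state.
- **Retire:** remove the oldest in-flight instruction, if it has committed.

We write $R(p)$ for the number of times that instruction $p$ has retired.

### 3.2 Semaphores and Registers

An *implementation* inserts straight-line register operations into blocks. These are copying, addition, subtraction, multiplication, and the comparison $\mathsf{isGT}(a,b)\in\{0,1\}$. They act on constants and on engine-local registers that hold natural numbers. Subtraction in inserted code is truncated at zero, so $\min(a,b)=a-(a-b)$ is available. Inserted code cannot read the control state or the datapath state.

Each instruction increments one fixed semaphore by 1 when it retires. It may issue once a fixed semaphore is at least the value of a wait register. An instruction with several dependencies carries one such wait for each. Registers and semaphores start at zero.

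We call this the *register machine*. With one dependency per consumer, it is the machine of [1]. The *indexed machine* also has loads and stores to an engine-local memory. A *cell* is a register or a memory word.

## 4 Dependency Satisfaction

### 4.1 The Condition

Consider a producer $p$ on engine $f$ and a consumer $c$ on engine $e$. Let $L_1,\dots,L_m$ be their common loops below the root, outermost first. Let $S=L_m$, and let $P$ be the innermost loop around $p$.

An iteration of $L_i$ on $e$ has an iteration vector of length $i$, whose coordinates start at 1. We write $\preceq$ for lexicographic order and $u[i]$ for the first $i$ coordinates of $u$.

A dependency has a distance vector $\delta\in\mathbb Z^m$ with $\delta\succeq0$. Components after the first nonzero one may be negative. If $v$ is the current iteration of $S$, the *target* is $t=v-\delta$. The *threshold* is

$$
\theta=\begin{cases}
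0&\text{if some } t_i\le0,\\
\#\{\text{entries of }P\text{ by }e\text{ within iterations }u\preceq t\text{ of }S\}&\text{otherwise.}
\end{cases}\tag{1}
$$

When $P=S$, each iteration counts as its own entry. As in the transition system of [1], only entries made so far are counted. The dependency is *satisfied* when $R(p)\ge\theta$. This is condition (1) of [1].

### 4.2 The Span

If $P=S$, put $h=m$. Otherwise put $h=m+1$ and $L_h=P$, ignoring any loops between $S$ and $P$.

For $\delta\ne0$, let $j$ be the first index with $\delta_j\neq0$, and let $k=\delta_j\ge1$. We call $L_j$ the *carrying loop*. The *span* of the dependency is

$$\rho=h-j.$$

For $\delta=0$ we set $\rho=k=0$. The kernels of Figure 1 have spans 1, 1, and 2.

Span at most 1 includes every dependency carried at $S$, with any offset and any nesting of the producer. It therefore includes all allocatable dependencies. It also includes every dependency whose producer lies within at most two loops below the root.

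## 5 The Allocation Algorithm

We describe the code for one dependency. It runs on the consumer's engine $e$, and different dependencies use disjoint cells.

### 5.1 From the Condition to Logs

As in [1], a monotone register $r_i$ counts all entries of $L_i$. A trip register $\hat r_i$ is cleared just before the loop and counts the entries in the current trip.

If $\delta=0$, we maintain only $r_h$. Assume now that $\delta\neq0$. For $j\le i<h$, define

$$A_i(x)=\text{the number of entries of }L_{i+1}\text{ during the first }x\text{ iterations of }L_i .$$

Here iterations are numbered over the whole execution of $e$. When $L_i$ is entered for the $r$-th time, $r_{i+1}$ holds $A_i(r-1)$.

At each such entry we push $r_{i+1}$ onto a log $D_i$. Let $D_i[b]$ be the value pushed $b$ pushes before the latest one. We recover $A_i(x)$ by

$$\mathit{get}_i(x)=\mathsf{isGT}(x,0)\cdot D_i\big[\mathsf{isGT}(x,0)\cdot(r_i-1-x)\big].$$

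Say that an input is *$n$-bounded* if $L_{j+1},\dots,L_{h-1}$ have trip counts at most $n$ on $e$, where $n\ge1$. Other trip counts are unrestricted. On such inputs, $D_i$ need only retain its latest $B_i$ values, where

$$B_j=k+1,\qquad B_i=(kn+|\delta_{j+1}|+1)\,n^{i-j-1}\quad(j<i<h).\tag{2}$$

For $\rho\le1$, every input is $n$-bounded and the capacities do not involve $n$.

### 5.2 Following the Target

The target may not exist, because an earlier trip may have been short. We therefore keep two numbers at each level. The register $x_i$ counts iterations of $L_i$ up to and including $t[i]$, and $y_i$ counts those strictly before it. They are equal when $t[i]$ does not exist.

At each entry of $L_i$, for $j\le i\le h$, we increment $r_i$. If $i\le m$, we then execute the following lines. Tests on $i$ are resolved at compile time.

1. Set $\hat r_i:=\hat r_i+1$, then $\tau:=\hat r_i-\delta_i$, then $\mu:=\mathsf{isGT}(\tau,0)$.
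2. If $i=j$, set $x_i:=\mu\cdot(r_i-k)$ and $y_i:=x_i-1$.
3. If $i>j$, set
$$x_i:=\mu\cdot\min(\mathit{lo}_{i-1}+\tau,\ \mathit{hi}_{i-1}),\qquad y_i:=\mu\cdot\min(\mathit{lo}_{i-1}+\tau-1,\ \mathit{hi}_{i-1}).$$
4. If $i<h$, push $r_{i+1}$ onto $D_i$. Then set $\mathit{lo}_i:=\mathit{get}_i(y_i)$ and $\mathit{hi}_i:=\mathit{get}_i(x_i)$.

For negative $\delta_i$, the subtraction in line 1 is an addition. The multiplicative mask $\mu$ is the device of [1].

### 5.3 Per-Loop Allocation

We keep the semaphore assignment of [1]. For each loop and engine, the instructions of that engine lying directly in the loop's body share one semaphore. Let $s$ be the semaphore of $p$, and let $p$ be the $K$-th of the $N$ instructions that share it.

Let $T$ denote the register $r_h$ if $\delta=0$. If $\delta\ne0$, let $T$ denote $x_m$ when $h=m$ and $\mathit{hi}_m$ when $h=m+1$. Immediately before $c$ we compute

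$$w:=N\cdot T-(N-K),\tag{3}$$

and $c$ waits for $s\ge w$.

## 6 Resource Tradeoffs

### 6.1 Storing the Logs

**Registers.** A log of capacity $B$ fits in $B$ registers. A push shifts them. A read at position $b$ evaluates $\sum_{b'<B}[b=b']\cdot D[b']$, where $[b=b']=1-((b-b')+(b'-b))$. Both take $O(B)$ operations and $O(1)$ temporaries. The log $D_j$ is simpler, since its unmasked reads are always at positions $k-1$ and $k$.

**Indexed memory.** A ring buffer with head $q$ takes $O(1)$ operations. A push sets $q:=(q+1)\cdot\mathsf{isGT}(B,q+1)$ and stores at address $q$. Position $b$ is at address $q+B\cdot\mathsf{isGT}(b,q)-b$. If no bound $n$ is known, we use an unbounded array indexed by $r_i$.

Apart from its logs, a dependency uses $O(\rho+1)$ registers. The capacities (2) sum to $k+1$ for $\rho=1$ and to $kn^{\rho-1}+O(n^{\rho-2})$ for $\rho\ge2$. Asymptotics in $n$ are always for a fixed program.

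### 6.2 Per-Engine Allocation

Now let every instruction of engine $f$ increment a single semaphore $s_f$. Engine $e$ keeps two more registers, $g$ and $z$. At the start of each block, after any loop-entry code, it does the following.

1. If $p$ is the $K'$-th instruction of $f$ in this block, it sets $z:=g+K'$.
2. It adds the number of instructions of $f$ in this block to $g$.

For $\delta=0$, the wait value is $z$. For $\delta\ne0$, we run §5.2 with $h=m+1$, even if $P=S$, and push $z$ in place of $r_{m+1}$. The wait value is $\mathit{hi}_m$.

Each wait costs one copy, and each block costs $O(1)$ operations per dependency. The effective span is $m+1-j$, so dependencies carried at $S$ use $k+O(1)$ registers.

### 6.3 Resource Summary

| Span | Covered in [1] | Cells used | Cells necessary (§8.2) |
|---|---|---|---|
| $0$ | yes, except nested backward offset 0 | $O(1)$ | |
| $1$ | only nested backward offset 1 | $k+O(1)$ | $k$ |
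| $\rho\ge2$ | no | $kn^{\rho-1}+O(n^{\rho-2})$ | $kn^{\rho-1}-O(n^{\rho-2})$ |

**Table 1.** Storage per dependency under per-loop allocation, on $n$-bounded inputs.

## 7 Correctness

### 7.1 The Criterion

Register operations are silent. Every other step is labelled by its engine and kind. A guard evaluation also records its outcome, and a commit records its position in the in-flight list.

An implementation is *exact* on an input if some relation $\sim$ between specification and implementation states has the following properties.

1. The initial states are related.
2. Related states have equal datapath states, control states, and in-flight lists, and equal program positions apart from inserted code.
3. From related states, each step of either system is matched by finitely many steps of the other, with the same sequence of labels, ending in related states.

This is weak bisimulation [2]. Forgetting the labels gives the form of bisimulation proved in [1].

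### 7.2 The Invariants

Throughout this subsection, either the logs are unbounded, or they have capacities (2) and the input is $n$-bounded.

**Lemma 1.** *Let $\delta\ne0$ and $j\le i\le m$. During an iteration of $L_i$, once its entry code has run, the following hold.*

*(a) If $t_\ell\le0$ for some $\ell\le i$, then $x_i=y_i=0$.*

*(b) Otherwise, $x_i$ is the number of iterations of $L_i$ with vector $\preceq t[i]$, and $y_i$ is the number with vector $\prec t[i]$.*

*(c) If $i<h$, then $\mathit{lo}_i=A_i(y_i)$ and $\mathit{hi}_i=A_i(x_i)$.*

*Proof.* Iterations of $L_i$ occur in lexicographic order. Since $k\ge1$, each one with vector $\preceq t[i]$ lies in an iteration of $L_j$ that has already ended. The quantities in (b) and (c) are therefore final when the entry code runs. The four registers are written only by that code, so it suffices to check the claims at entry.

After line 1 we have $\hat r_i=v_i$. Hence $\tau=\max(t_i,0)$, and $\mu=1$ exactly when $t_i\ge1$. We use induction on $i$.

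*Claims (a) and (b) for $i=j$.* For $\ell<j$ we have $t_\ell=v_\ell\ge1$. If $t_j\le0$, the mask gives (a). Otherwise $t[j]$ is the iteration $k$ places before the current one in the same trip. It is iteration number $r_j-k$, which gives (b).

*Claims (a) and (b) for $i>j$.* If $t_i\le0$, the mask gives (a). If an earlier component is nonpositive, then $\mathit{hi}_{i-1}=A_{i-1}(0)=0$, and both minima vanish.

Otherwise, exactly $\mathit{lo}_{i-1}$ iterations of $L_i$ have a parent iteration $\prec t[i-1]$. Exactly $d=\mathit{hi}_{i-1}-\mathit{lo}_{i-1}$ have parent $t[i-1]$, where $d=0$ if that parent does not exist. The last coordinates of the latter are $1,\dots,d$. The two counts in (b) are thus

$$\mathit{lo}_{i-1}+\min(t_i,d)\qquad\text{and}\qquad \mathit{lo}_{i-1}+\min(t_i-1,d).$$

These are the values that line 3 computes.

*Claim (c).* We have $\mathit{get}_i(0)=0=A_i(0)$. Let $x\in\{x_i,y_i\}$ be positive, so that (b) applies and $x\le r_i-1$. Push number $x+1$ wrote $A_i(x)$, and this value is now at position $r_i-1-x$.

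It remains to show that a bounded log still holds it. For this it suffices that $r_i-y_i\le B_i$. The difference $r_i-y_i$ counts the iterations $u$ with $t[i]\preceq u\preceq v[i]$. For $i=j$, there are $k+1$ of them.

For $i>j$, all such $u$ share their first $j-1$ coordinates, and $1\le u_{j+1}\le n$. The integer $nu_j+u_{j+1}$ determines the pair $(u_j,u_{j+1})$. It lies between

$$nt_j+\min(t_{j+1},n+1)\qquad\text{and}\qquad nv_j+v_{j+1}.$$

Since $v_j-t_j=k$, $v_{j+1}-t_{j+1}=\delta_{j+1}$, and $v_{j+1}\le n$, there are at most $kn+|\delta_{j+1}|+1$ such pairs. Each extends to at most $n^{i-j-1}$ vectors $u$. ∎

**Lemma 2.** *Under per-loop allocation, when $c$ is next on its engine, its wait passes if and only if $R(p)\ge\theta$.*

*Proof.* We first show that $T=\theta$. If $\delta=0$, every entry of $P$ made so far lies in an iteration $\preceq v=t$, so $\theta=r_h$. If $\delta\ne0$, we apply Lemma 1 with $i=m$. It gives $\theta=x_m$ when $P=S$, and $\theta=A_m(x_m)=\mathit{hi}_m$ otherwise.

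The decoding step is that of [1]. The $N$ instructions that share $s$ issue cyclically on one engine and retire in order. For $\theta\ge1$, the $\theta$-th retirement of $p$ is therefore increment number $N(\theta-1)+K$ of $s$, and this number equals $w$. For $\theta=0$, truncation in (3) gives $w=0$, and both conditions hold. ∎

### 7.3 Proof of Correctness

**Theorem 1 (Bisimulation).** *Take any program and any dependency graph with constant distance vectors $\delta\succeq0$. The per-loop allocation is exact in each of the following settings, with no agreement required between engines.*

1. *If all spans are at most 1, it is exact on every input in the register machine, using $k+O(1)$ registers per dependency.*
2. *With log capacities (2), it is exact in either machine on every input that is $n$-bounded for each dependency. A dependency of span $\rho\ge2$ uses $kn^{\rho-1}+O(n^{\rho-2})$ cells.*
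3. *With unbounded logs, it is exact on every input in the indexed machine.*

*Each wait costs two operations. In the indexed machine, starting a loop or entering an iteration costs $O(1)$ operations per dependency.*

*Proof.* Fix the input. Put $\sigma_s\sim\sigma_i$ if some implementation run reaches $\sigma_i$ and its labelled steps form a specification run reaching $\sigma_s$.

The empty run relates the initial states. Equally labelled steps act identically on the components listed in property 2, and register operations leave those components alone. So property 2 holds.

Let $\sigma_s\sim\sigma_i$, and consider an implementation step.

- A register operation is matched by no step.
- A control, commit, or retire step is also enabled in the specification, because its premises involve only the shared components.
- An issue is enabled in the specification by Lemma 2, applied to each dependency of the instruction.

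Now consider a specification step.

- A commit or retire step is enabled in the implementation as it stands.
- For an issue or control step, the implementation first executes that engine's pending register operations. There are finitely many, and none can block. It then takes the same step, which for an issue is enabled by Lemma 2.

In every case the two runs have been extended consistently, so the new states are related. The resource bounds are those of §6.1. ∎

In particular, the two systems have the same labelled traces. If differing trip counts make a dependency unsatisfiable, both systems block at the same instruction.

### 7.4 One Semaphore per Engine

**Theorem 2.** *Suppose that no dependency has $\delta=0$, $P=S$, and its producer in a later block than its consumer. Then the per-engine allocation is exact on agreeing inputs in the three settings of Theorem 1, with spans and capacities computed for $h=m+1$.*

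*Proof.* Let $Z(a)$ be the position of the $a$-th instance of $p$ in the instruction stream of $f$, and put $Z(0)=0$. Retirement is in order, so $R(p)\ge\theta$ if and only if $s_f\ge Z(\theta)$.

The input is agreeing, so $e$ and $f$ visit the same sequence of blocks. Hence $z=Z(a)$ after $e$ has processed the start of $p$'s block $a$ times.

Let $\delta=0$. When $e$ reaches $c$, it has visited $p$'s block once for every entry of $P$. For $P\neq S$, this holds because $c$ lies outside $P$. For $P=S$, it holds by hypothesis. So $z=Z(\theta)$.

Let $\delta\ne0$. On entry to iteration number $x+1$ of $S$, the value pushed is $Z(A_m(x))$, where we set $A_m(x)=x$ if $P=S$. The calculation of $x_m$ does not use the contents of $D_m$. The proof of Lemma 1 therefore gives $\mathit{hi}_m=Z(A_m(x_m))=Z(\theta)$.

In both cases the wait passes exactly when the dependency is satisfied. The proof of Theorem 1 applies with this fact in place of Lemma 2. ∎

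## 8 Lower Bounds

We ask whether a different allocation could use fewer cells, whether stronger primitives could avoid the logs, and whether fewer semaphores could suffice without agreement.

### 8.1 Setup

A *test program* has no conditionals, exactly two instructions $p$ and $c$ on different engines, and one dependency from $p$ to $c$. Its loop tree and distance vector are arbitrary.

Its guards look up their outcomes in a table held in the control state, indexed by the loop and by the total number of iterations completed. Such guards realize every finite input. Moreover, the components in property 2 of §7.1 then determine how many steps of each kind every engine has taken, and which in-flight instructions have committed. A step can only be matched by itself and silent steps. The bounds in §§8.2–8.3 therefore also hold for the unlabelled bisimulation of [1].

Fix a test program of span $\rho\ge1$. Let $\Delta=\max_i|\delta_i|$, let $n\ge2\Delta+1$, and put

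$$W=k\prod_{j<i<h}(n-|\delta_i|).$$

For a vector $a=(a_1,\dots,a_W)$ of positive integers, we define an agreeing input $I(a)$.

- The loop $L_j$ runs $2k+1$ times. We call its iterations *rows*.
- The loops $L_{j+1},\dots,L_{h-1}$ always run $n$ times.
- List in lexicographic order, as $u^1,u^2,\dots$, the iterations $u$ of $L_{h-1}$ with $1\le u_i+\delta_i\le n$ for all $j<i<h$. Exactly $W$ of them lie in the first $k$ rows, and $u^{W+1}$ lies in row $k+1$. The loop $P$ runs $a_\ell$ times in $u^\ell$ for $\ell\le W$. It runs $n$ times in every other iteration of $L_{h-1}$.
- Every other loop runs once.

Three properties of these inputs will be used.

1. Only the first $k$ rows depend on $a$.
2. In those rows $t_j\le0$, so the consumer never waits.
3. Each iteration of $S$ contains one instance of $c$, and later instances have lexicographically larger targets.

### 8.2 Storage Cells

**Theorem 3.** *Let an implementation of a test program of span $\rho\ge1$, in either machine, be exact on all agreeing $n$-bounded inputs, where $n\ge2\Delta+1$. Then it has at least $W$ cells on the consumer's engine.*

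*Proof.* Suppose that it has $M<W$ cells there. We use the inputs $I(a)$ with all $a_\ell\ge n$.

*Probes.* For $1\le\ell\le W$, let probe $\ell$ be the instance of $c$ whose target is

$$u^\ell\quad\text{if }h=m+1,\qquad\qquad (u^{\ell+1},\Delta+1)\quad\text{if }h=m.$$

Adding $\delta$ to this target gives an iteration of $S$ in one of the rows $k+1,\dots,2k+1$. In the second case this uses $1\le\Delta+1+\delta_m\le n$. So the probe exists, at a place that does not depend on $a$. Its threshold is

$$\theta_\ell(a)=a_1+\dots+a_\ell+\gamma_\ell,\tag{4}$$

where $\gamma_\ell$ does not depend on $a$. The target iteration exists and contains an instance of $p$. Hence every earlier instance of $c$ has threshold at most $\theta_\ell(a)-1$.

*The wait value is forced.* The semaphore that $c$ tests equals $\alpha R(p)+\beta R(c)$ for fixed $\alpha,\beta\in\{0,1\}$. The wait value $w$ at a probe depends only on the input, because registers are local.

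Let $\theta$ be the probe's threshold, and let $J\ge1$ instances of $c$ precede it. The specification can bring $e$ to the probe with

$$(R(p),R(c))=(\theta,J-1)\qquad\text{or with}\qquad(R(p),R(c))=(\theta-1,J).$$

The probe may issue in the first state but not in the second. Exactness gives

$$\alpha\theta+\beta(J-1)\ \ge\ w\ >\ \alpha(\theta-1)+\beta J .$$

Thus $\alpha>\beta$. It follows that $\alpha=1$, $\beta=0$, and $w=\theta$.

*Counting dimensions.* Let $\xi(a)\in\mathbb N^M$ be the contents of the cells when $e$ finishes row $k$. From there to the last probe, $e$ executes one finite sequence of operations that does not depend on $a$.

Fix the outcome of every comparison, whether each subtraction truncates, and the address of every load and store. There are finitely many such choices. Under each choice, the $W$ wait values are polynomials in $\xi(a)$. So there are polynomial maps $\Phi_1,\dots,\Phi_b:\mathbb Q^M\to\mathbb Q^W$ such that, for every $a$, the vector $\Theta(a)=(\theta_1(a),\dots,\theta_W(a))$ lies in the image of one of them.

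Any $W>M$ polynomials in $M$ variables are algebraically dependent. For each $i$, some nonzero polynomial $G_i$ therefore vanishes on the image of $\Phi_i$. The nonzero product $G=G_1\cdots G_b$ satisfies $G(\Theta(a))=0$ for all $a\in\{n,n+1,\dots\}^W$.

By (4), $\Theta$ is an invertible affine map, so $G\circ\Theta$ is a nonzero polynomial. Such a polynomial cannot vanish on a product of infinite sets. ∎

**Corollary 1.** *A test program has an implementation with finitely many cells that is exact on all inputs if and only if its span is at most 1. For span 1, the least number of cells on the consumer's engine is between $k$ and $k+O(1)$. For span $\rho\ge2$ and $n$-bounded inputs, it is $kn^{\rho-1}+O(n^{\rho-2})$.*

*Proof.* Combine Theorems 1 and 3. For $\rho=1$ we have $W=k$. For $\rho\ge2$ we have $W=kn^{\rho-1}-O(n^{\rho-2})$, which is unbounded in $n$. ∎

### 8.3 Arbitrary Primitives

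A *synchronizer* is any transition system, with one initial state, whose states consist of the program positions, the in-flight lists, and an extra component $\zeta$. Its labelled steps change positions and lists as in the specification. Its silent steps change only $\zeta$. Any step may read and rewrite all of $\zeta$, and the synchronizer may withhold any step.

We run it on an input by allowing only guard steps that have the prescribed outcomes. Thus it learns an outcome only when an engine evaluates the guard. This definition covers barriers, message passing, variable increments, and shared memory.

**Theorem 4.** *Let a synchronizer for a test program of span $\rho\ge1$ be exact on all agreeing inputs with all trip counts at most $n$, where $n\ge2\Delta+1$. Then $\zeta$ takes at least $(n-\Delta)^W$ values. Consequently, $\Theta(n^{\rho-1}\log n)$ bits are necessary and sufficient.*

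*Proof.* Use the inputs $I(a)$ with $a\in\{1,\dots,n-\Delta\}^W$. Their trip counts are at most $n$.

Let $e$ run through row $k$ and retire all its instructions, while $f$ does not move. Choose a synchronizer state that matches this run, and let $\zeta_a$ be its extra component. The positions and in-flight lists do not depend on $a$.

Suppose that $\zeta_a=\zeta_{a'}$ with $a\ne a'$. Let $\ell$ be the first index at which they differ, with $a_\ell<a'_\ell$. Consider the following continuation.

1. Engine $f$ runs until it issues the $a_\ell$-th instance of $p$ within $u^\ell$. It takes no further control step, and it retires everything it has issued. Call the resulting retirement count $F$.
2. Engine $e$ runs up to and including the issue of one particular instance of $c$. Its target is $u^\ell$ if $h=m+1$, and $(u^\ell,n-\Delta)$ if $h=m$. This instance exists, since $1\le n-\Delta+\delta_m\le n$.

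Every guard evaluated in the continuation has the same outcome under $I(a)$ and $I(a')$.

Under $I(a)$, the last consumer has threshold $F$, and the earlier ones have thresholds at most $F$. The specification permits the continuation, so the synchronizer permits it from $\zeta_a$. The synchronizer can then take the same steps under $I(a')$.

Under $I(a')$, however, the last consumer has threshold $F+a'_\ell-a_\ell>F$. This contradicts exactness, so the values $\zeta_a$ are all distinct.

For sufficiency, Theorem 1 uses $O(n^{\rho-1})$ cells and semaphores. When all trip counts are at most $n$, their values are bounded by a polynomial in $n$. ∎

### 8.4 Semaphores

**Proposition 1.** *For all $\lambda,E\ge1$, there is a program with $\lambda$ loops below the root and $E+1$ engines such that every implementation exact on all inputs, in either machine, uses at least $\lambda E$ semaphores.*

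*Proof.* Place $\lambda$ loops in sequence. Loop $\ell$ contains a producer $p_{\ell,f}$ on each of $E$ engines $f$. After the loops, the remaining engine runs a consumer $c_{\ell,f}$ for each producer.

Fix $\ell$ and $f$. Let the consumer engine run loop $\ell$ once and skip the other loops. This fixes the wait value $w$ of $c_{\ell,f}$. Let $s$ be the semaphore it tests. If all other engines also run loop $\ell$ once, the retirement of $p_{\ell,f}$ changes this consumer from blocked to enabled. So $p_{\ell,f}$ increments $s$.

Suppose another producer $p'$ also increments $s$. Let $f$ skip loop $\ell$, and let the other producer engines run it at least once. Let the engine of $p'$ run the loop of $p'$ at least $w$ times. These choices are compatible because $p'\neq p_{\ell,f}$.

The consumer engine can reach $c_{\ell,f}$, and $s$ can reach $w$, while $R(p_{\ell,f})=0$. This contradicts exactness. Hence all $\lambda E$ producers increment different semaphores. ∎

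Per-loop allocation therefore uses the optimal order of semaphores in the worst case, and Theorem 2 needs its agreement hypothesis.

## 9 Threats to Validity

**Verification scope.** Unlike the theorem of [1], our results have not been checked in a proof assistant. We report no hardware measurements.

**Machine model.** As in the formal model of [1], counters do not overflow. Constant-time access to the logs needs indexed local memory. Setting 1 of Theorem 1 does not use such memory.

**Opaque guards.** The lower bounds assume that trip counts are learned only by executing the loops. They do not apply to a compiler that knows the trip counts in closed form or can re-execute past guards.

**Exactness.** The storage lower bounds concern an isolated dependency that is enforced exactly. Less storage may suffice if extra waiting is acceptable, or if other dependencies imply the given one.

## 10 Related Work

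**Semaphore allocation.** The closest work is that of Sung et al. [1]. The execution model, the satisfaction condition, the two loop counters, masking, per-loop decoding, and the bisimulation criterion are theirs. They observe that larger nested offsets need more registers, and that general dependencies appear to need storage exponential in the nesting depth. Theorems 1 and 3 make this precise and identify the exponent as $\rho-1$. They also outline a per-engine scheme that sums over loops at each issue, without a proof. Our scheme instead logs positions in the producer's instruction stream.

**Synchronizing loop-carried dependencies.** Waiting on a monotone counter goes back at least to eventcounts [3]. Compiler-generated synchronization for DOACROSS loops was developed by Midkiff and Padua [4] and by Su and Yew [5]. Li [6] handles arbitrarily nested loops with event variables, and Unnikrishnan et al. [7] bound the number of synchronization variables by folding dependences. Szafarczyk et al. [8] use non-resetting loop counters to disambiguate memory accesses in hardware. We know of no earlier tight storage bound for exact release under dynamic trip counts.

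**Verifying accelerator synchronization.** AccelSync [9] and SentryWard [10] check the synchronization of given kernels. Our subject is how to generate it and how much state it must occupy.

**Borrowed techniques.** The logs are a sliding version of the position arrays used in compressed sparse tensor formats [11]. Theorem 3 uses the classical transcendence-degree method of algebraic complexity [12]. Theorem 4 is a state-distinguishing argument in the style of Myhill and Nerode [13].

## 11 Conclusion

The bisimulation theorem of [1] extends to all constant, lexicographically nonnegative distance vectors, with no additional semaphores. Dependencies of span at most 1 need only $k+O(1)$ registers. Those of span $\rho\ge2$ need about $kn^{\rho-1}$ cells when inner trip counts are at most $n$. For an isolated cross-engine dependency with opaque guards, no exact allocation improves on the leading term.
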